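# Estimating a mean matrix with many responses: pooled affine shrinkage and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract** Nested submodels split the mean matrix of a Gaussian multivariate linear model into $s$ orthogonal blocks. We fix $s$, let the number of responses grow in proportion to the block dimensions, and ask whether the risk of the best equivariant oracle can be attained. For $s\ge2$, the answer changes at a critical signal-to-noise ratio, measured in operator norm, of exact order $s^{-1/2}$. Below a constant multiple of $s^{-1/2}$, the oracle risk is attained uniformly by affine shrinkage that pools the blocks. Its shrinkage matrices are noncommutative polynomials in all the Gram matrices, fitted by minimizing estimated risk. Above a larger multiple, no estimator attains the oracle risk uniformly. When each block of the mean has independent, identically distributed centered Gaussian entries, we locate the transition exactly. Scalar shrinkage by the Bayes factors $a_k$ matches the oracle on average if $\sum a_k^2<1$, and loses by a nonvanishing margin if $\sum a_k^2>1$.

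**Keywords** Equivariant oracle · Estimated risk · Matrix denoising · Asymptotic freeness · Kesten–Stigum threshold

## 1 Introduction

We observe an $n\times q$ matrix

$$Y=M+E,\qquad M=XB,\tag{1}$$

where $X$ is a known design of rank $p$ and the entries of $E$ are independent $N(0,\sigma^2)$. A chain of nested submodels decomposes $XX^+$ into mutually orthogonal projections $P_1,\dots,P_s$ of ranks $t_1,\dots,t_s$. Expressing $P_kY$, $P_kM$, $P_kE$ in an orthonormal basis of the range of $P_k$ gives the $t_k\times q$ *blocks* $Y_k=M_k+E_k$. Write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Loss and risk are normalized per coordinate:

$$L(\hat M,M)=(pq)^{-1}|\hat M-M|^2,\qquad R(\hat M,M)=\mathrm EL(\hat M,M).$$

Beran (2008) studied the estimators $\sum_kP_kYA_k$. For fixed $q$, he showed that a modified Efron and Morris (1972) fit to each block asymptotically matches the best constant matrices $A_k$. This paper asks how far the risk can be reduced when there are many responses:

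$$q\to\infty,\qquad \gamma^{-1}\le\alpha_k:=t_k/q\le\gamma,\qquad s,\gamma,\sigma^2\text{ fixed}.\tag{2}$$

Beran's estimators are equivariant under the group $\mathcal G$ of transformations

$$g:\ Y_k\mapsto O_kY_kU',\qquad O_k\in O(t_k),\quad U\in O(q).\tag{3}$$

The rotation $U$ is common to all blocks because they share the same responses. Our benchmark is $R^*(M)$, the smallest risk at $M$ of any equivariant estimator. This is the analog of the oracle that underlies Stein estimation (Stein 1956; Beran 1996). For positive $\kappa_1,\dots,\kappa_s$, put

$$\Theta(\kappa)=\{M=XB:\ \|M_k\|^2\le\kappa_k\sigma^2q\ \text{ for all }k\}.$$

*Pooled shrinkage.* Take each $A_k$ to be a polynomial in all the noncommuting matrices $S_j=q^{-1}Y'P_jY$, and choose its coefficients by minimizing estimated risk. Suppose that $n>p$ or that $\sigma^2$ is known. Sections 2 and 3 show that the resulting estimator satisfies

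$$\sup_{M\in\Theta(\kappa)}|R(\hat M_{\rm pol},M)-R^*(M)|\to0\qquad\text{if}\quad\sum_k\kappa_k^2\le c_0,\tag{4}$$

where $c_0>0$ depends only on $\gamma$. Nothing is assumed about the ranks or the singular vectors of the blocks. Pooling is necessary: an example shows that no blockwise singular value shrinkage satisfies (4).

*A phase transition.* Suppose that the entries of $M_k$ are drawn independently from $N(0,\sigma^2a_k/(1-a_k))$, independently across blocks. The Bayes estimator is then $\sum_ka_kP_kY$, the multiple shrinkage form of Stein (1966). Section 4 shows that its average excess risk over the oracle is

$$O\big((pq)^{-1}\big)\ \text{ if }\ \sum_ka_k^2<1,\qquad\text{bounded away from }0\ \text{ if }\ \sum_ka_k^2>1.$$

The second case cannot occur with one block. Section 5 combines the two results. For $s\ge2$ and a common bound $\kappa_k=\kappa$, the oracle risk ceases to be uniformly attainable at a critical $\kappa$ of exact order $s^{-1/2}$.

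*Earlier work.* For one block of growing rank, optimal spectral shrinkage has been studied by Bun et al. (2016), Lolas and Ying (2021), Troiani et al. (2022), and Pourkamali et al. (2023). Matsuda (2022) analyzed blockwise Efron–Morris estimators in sequence models. Yang and Ma (2025) and Agterberg (2026) estimate a low-rank subspace shared by several matrices.

The oracle for (3) is an integral over orthogonal groups involving several matrices. Collins et al. (2009) expanded such integrals for sufficiently small coupling. Statement (4) requires more than unspecified smallness: its constant is free of $s$, which is what gives the correct order of the critical ratio. Other borrowed techniques are credited where they are used.

## 2 Oracle estimators

This section shows that, for weak signals, the equivariant oracle is asymptotically a polynomial affine shrinkage estimator.

### 2.1 The equivariant oracle and polynomial candidates

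An equivariant estimator has constant risk on the orbit $\mathcal GM$. The posterior mean under the uniform prior on that orbit is equivariant, so its Bayes risk is $R^*(M)$. Any other prior on the orbit has Bayes risk at most $R^*(M)$. If $\delta$ is the posterior mean for such a prior, then every equivariant $\hat M$ satisfies

$$0\le R(\hat M,M)-R^*(M)\le(pq)^{-1}\mathrm E|\hat M-\delta|^2,\tag{5}$$

the expectation being taken under that prior.

For a word $w=k_1\cdots k_m$ in the letters $1,\dots,s$, let $S_w=S_{k_1}\cdots S_{k_m}$. The empty word gives $I_q$. The *polynomial candidate estimators* are

$$\hat M(\theta)=\sum_{k=1}^sP_kY\sum_{|w|\le d}\theta_{kw}S_w,\qquad\theta\in\mathcal T_d=\{\theta:\max|\theta_{kw}|\le d\}.\tag{6}$$

Each of them is equivariant.

**Theorem 1** *There is $c_0>0$, depending only on $\gamma$, with the following property. If (2) holds and $\Lambda:=\sum_k\kappa_k^2\le c_0$, then*

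$$\lim_{d\to\infty}\limsup_{q\to\infty}\sup_{M\in\Theta(\kappa)}\Big[\min_{\theta\in\mathcal T_d}R(\hat M(\theta),M)-R^*(M)\Big]=0.$$

The rest of this section proves the theorem along an arbitrary sequence of means in $\Theta(\kappa)$. Divide the blocks by $\sigma\sqrt q$ and redefine $S_k=Y_k'Y_k$, which only rescales the coefficients in (6). The error variance is now $1/q$, and $\|M_k\|^2\le\kappa_k\le1$.

Put $\tau(A)=q^{-1}\operatorname{tr}A$ and $\|A\|_2^2=\tau(A'A)$. Write $A\approx A^*$ if $\|A-A^*\|_2\to0$ in probability. Constants denoted by $C$ depend only on $\gamma$.

We apply (5) with the prior $\tilde M_k=O_kM_kU'$, where the $O_k$ and $U$ are independent and uniform on $O(t_k)$ and $SO(q)$. Thus $Y_k=\tilde M_k+E_k$. Let $W_k=M_k'M_k$ and $\tilde W_k=UW_kU'$. The event

$$\Omega_0=\{\max_k\|Y_k\|\le3+\sqrt\gamma\}$$

has probability tending to one. The laws of $\tau(S_w)$ and $\tau((\tilde M_kY_k')^j)$ do not depend on the rotations. By the Gaussian Poincaré inequality, their variances tend to zero for fixed $w$ and $j$.

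### 2.2 Two lemmas

The first lemma integrates out the left rotations. The integral is of the type studied by Brézin and Gross (1980).

**Lemma 1** *Let $x_0=(4\gamma)^{-2}$. If $c_0$ is small enough, there are nonrandom functions $h_k$, which may depend on $q$, such that*

$$\mathrm E[\tilde M_k\mid Y,U]\approx\Psi_k(U):=Y_k\tilde W_k\,h_k(S_k\tilde W_k).$$

*Each $h_k$ has real Taylor coefficients, and is analytic and bounded by $2\gamma$ on $|x|\le x_0$. On $\Omega_0$, $\|S_k\|\,\|W_k\|\le x_0/2$.*

*Proof* Drop the index $k$. Put $T=\tilde MY'$, $D=Y\tilde WY'$, and $f_m=\mathrm E[T^m\tilde M\mid Y,U]$. With $\eta=(3+\sqrt\gamma)\sqrt\kappa$, we have $\|T\|\le\eta$, $\|D\|\le\eta^2$, and $\|f_m\|\le\eta^m$ on $\Omega_0$.

Given $(Y,U)$, the density of $O$ is proportional to $\exp(q\operatorname{tr}T)$. Let $K$ range over an orthonormal basis of the skew-symmetric matrices. Then

$$\sum_KKAK=\tfrac12\{A'-(\operatorname{tr}A)I\},\qquad\sum_KK\operatorname{tr}(KA)=\tfrac12(A'-A).$$

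Along $O\mapsto e^{uK}O$, the derivative of $T^m\tilde M$ is $\sum_{j=0}^mT^jKT^{m-j}\tilde M$. Integrate by parts, multiply on the left by $K$, and sum over $K$:

$$\mathrm E\Big[\sum_{j=0}^m\{\tau(T^j)I-q^{-1}(T^j)'\}T^{m-j}\tilde M+(T-T')T^m\tilde M\ \Big|\ Y,U\Big]=0.$$

Set $\nu_0=\alpha$ and $\nu_j=\mathrm E[\tau(T^j)1_{\Omega_0}]$ for $j\ge1$, so that $|\nu_j|\le\gamma\eta^j$. Concentration of the traces gives

$$\sum_{j=0}^m\nu_jf_{m-j}+f_{m+1}\approx\begin{cases}Y\tilde W,&m=0,\\ Df_{m-1},&m\ge1.\end{cases}\tag{7}$$

On $\Omega_0$, both sides have operator norm at most $C(m+1)\eta^m$.

Let $\nu(z)=\sum_j\nu_jz^j$ and consider the equation

$$1+z\nu(z)=z^2x.\tag{8}$$

On $|z|=2\gamma$ we have $|1+\alpha z|\ge1$. If $|x|\le x_0$ and $\eta$ is small, we also have $|z(\nu(z)-\alpha)-z^2x|\le1/2$ there. By Rouché's theorem, (8) has exactly one root $z(x)$ in $|z|<2\gamma$. This root is analytic in $x$ and real for real $x$.

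Take $c_0$ so small that $\eta^2\le x_0/2$, which implies $2\gamma\eta<1/2$. Multiply (7) on the left by $z(D)^{m+1}$ and sum over $m$. The geometric bound on the terms preserves the relation $\approx$. Writing $z=z(D)$, we obtain

$$\{z\nu(z)+I-z^2D\}\sum_mz^mf_m-f_0\approx zY\tilde W.$$

The term in braces vanishes by (8). With $h=-z$, it follows that $f_0\approx h(D)Y\tilde W=Y\tilde Wh(S\tilde W)$. □

The second lemma supplies the cancellation between blocks. Its moment comparison follows an idea of Haagerup and Thorbjørnsen (1999).

**Lemma 2** *Let $\Phi(V)=\sum_kh_k(0)(S_k-\alpha_kI)VW_k$. There is $C_1$, depending only on $\gamma$, such that with probability tending to one*

$$\|\Phi(U)\|\le C_1\sqrt\Lambda,\qquad|\Phi(V)|\le C_1\sqrt\Lambda\,|V|\ \text{ for all }V\in\mathbb R^{q\times q}.\tag{9}$$

*Proof* Condition on the rotations, and write $S_k-\alpha_kI=\tilde W_k+N_k$, where

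$$N_k=\tilde M_k'E_k+E_k'\tilde M_k+(E_k'E_k-\alpha_kI).$$

The terms $\tilde W_k$ contribute at most $2\gamma\Lambda$ to either norm. Let $A_k$ be any fixed matrices with $\|A_k\|\le\kappa_k$. It remains to bound $\sum N_kA_k$ and $\sum N_k\otimes A_k$.

For unit vectors $u,v$, the Gaussian moment generating function gives $\mathrm E\exp(y\,u'N_kv)\le\exp(Cy^2/q)$ when $|y|\le q/C$. Independence across $k$ and a union bound over two $1/4$-nets of the sphere yield

$$\mathrm P\Big(\Big\|\sum_kN_kA_k\Big\|>Cx\sqrt\Lambda\Big)\le e^{-qx},\qquad x\ge1.\tag{10}$$

This proves the first assertion.

Next, let $G_k$ be either the matrices $E_k'E_k-\alpha_kI$ or independent $q\times q$ matrices with independent $N(0,1/q)$ entries. In both cases, all joint moments of the entries are nonnegative. Put $Q=\sum G_k\otimes A_k$ and $Q_0=\sum\kappa_kG_k$. Expand the trace, and bound each trace of a product of the $A_k$ and $A_k'$ by $q$ times the product of the $\kappa_k$. For $m=\lceil\log q\rceil$, this gives

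$$\mathrm E\operatorname{tr}(QQ')^m\le q\,\mathrm E\operatorname{tr}(Q_0Q_0')^m\le q^2(C\sqrt\Lambda)^{2m}.\tag{11}$$

In the first case, the last step is (10) with $M=0$. In the second, $Q_0$ has independent $N(0,\Lambda/q)$ entries.

The columns of $\tilde M_k'E_k$ are independent $N(0,\tilde W_k/q)$, and $\|\tilde W_k\|\le1$. Adding an independent centered Gaussian matrix turns $\tilde M_k'E_k$ into a $G_k$ of the second kind. By Jensen's inequality, the final bound in (11) therefore holds for this part of $N_k$, and by transposition for $E_k'\tilde M_k$. Markov's inequality completes the proof. □

### 2.3 Proof of Theorem 1

We approximate the posterior of $U$ by a diffusion run for a bounded time. Guionnet and Shlyakhtenko (2009) used diffusions in this way for convex matrix models. Here the drift must first be truncated.

*Step 1: a drift with small Lipschitz constant.* Let $\Pi$ be the law of $U$ given $Y$, and write $\operatorname{sk}A=(A-A')/2$. Along $U\mapsto e^{uK}U$, the derivative of the log density of $\Pi$ is $q\operatorname{tr}(J(U)'K)$, where

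$$J(U)=\operatorname{sk}\sum_kY_k'\,\mathrm E[\tilde M_k\mid Y,U].$$

Let $\Delta$ be the Laplacian of $SO(q)$ in the Frobenius metric, and let $\partial_J$ denote differentiation along the vector field $J(V)V$. Then $\Pi$ is invariant for the generator $q^{-1}\Delta+\partial_J$.

Put $r=C_1\sqrt\Lambda$. Choose a smooth odd function $\chi$ with $\chi(x)=x$ on $[0,r]$, $|\chi|\le2r$, and $|\chi'|\le1$. Applied to singular values, $\chi$ defines a smooth matrix function that is 1-Lipschitz in Frobenius norm. With $g_k(x)=x\{h_k(x)-h_k(0)\}$, define

$$b(V)=\operatorname{sk}\Big\{\chi(\Phi(V)V')+\sum_kg_k(S_kVW_kV')\Big\},\qquad V\in SO(q).\tag{12}$$

We work on the event $\Omega$ where $\Omega_0$ and the second inequality of (9) hold. This event is determined by $Y$.

Because $\chi(\Phi(V)V')=\chi(\Phi(V))V'$, the first term of (12) is $3r$-Lipschitz. The series for $g_k$ starts at degree two, so Cauchy's estimates show that the $k$th summand is $C\kappa_k^2$-Lipschitz. Hence $b$ is $1/8$-Lipschitz if $c_0$ is small, whatever the value of $s$.

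Lemma 1, the first inequality of (9), and $\operatorname{sk}\tilde W_k=0$ give $b(U)\approx J(U)$ at the true $U$. Both sides are bounded on $\Omega$, and $U$ has conditional law $\Pi$. Therefore

$$\int\|b-J\|_2\,d\Pi\to0\quad\text{in probability}.\tag{13}$$

*Step 2: mixing.* Let $\mathcal P_u$ be the semigroup generated by $q^{-1}\Delta+\partial_b$. We use the following gradient estimate (Wang 2014, Sect. 2.3). On a compact manifold without boundary, if a smooth vector field $Z$ satisfies $\mathrm{Ric}-\nabla Z\ge\rho$, then the semigroup of $\Delta+Z$ multiplies Lipschitz constants by at most $e^{-\rho u}$.

The Ricci curvature of $SO(q)$ is $(q-2)/4$ (Anderson et al. 2010, Appendix F). Along a geodesic $e^{uK}V$, the derivative of $\operatorname{tr}(b'K)$ is at most $|K|^2/8$. So for $q\ge8$, $\mathcal P_u$ multiplies Lipschitz constants by at most $e^{-u/16}$. This extends to matrix-valued functions $\varphi$ by taking inner products with fixed matrices.

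Invariance of $\Pi$ gives

$$\frac d{du}\int\mathcal P_u\varphi\,d\Pi=\int\partial_{b-J}\mathcal P_u\varphi\,d\Pi.$$

The diameter of $SO(q)$ is at most $4\sqrt q$. Hence, for every $V$,

$$\Big\|\int\varphi\,d\Pi-\mathcal P_u\varphi(V)\Big\|_2\le\operatorname{Lip}(\varphi)\Big\{4e^{-u/16}+16\int\|b-J\|_2\,d\Pi\Big\}.\tag{14}$$

By Lemma 1, the posterior mean of block $k$ satisfies $\delta_k\approx\int\Psi_k\,d\Pi$. Also $\operatorname{Lip}(\Psi_k)\le C$. Given $\epsilon>0$, (13) and (14) provide a time $u$, not depending on $q$, such that

$$\sup_V\|\delta_k-\mathcal P_u\Psi_k(V)\|_2\le\epsilon+o_P(1).$$

*Step 3: discretization.* Start the diffusion from a uniform $U_0$ independent of $Y$. At time $v$ it equals $V_v\beta_v$, where $\beta$ is an independent Brownian motion with generator $q^{-1}\Delta$ and $\beta_0=I$, and

$$\dot V_v=b(V_v\beta_v)V_v,\qquad V_0=U_0.$$

The right side is bounded in operator norm and Lipschitz in $(V_v,\beta_v)$, uniformly in $q$. Moreover, $\mathrm E\|\beta_v-\beta_{v'}\|_2^2\le|v-v'|$. By Gronwall's inequality, the exponential Euler scheme with $N$ steps has mean $\|\cdot\|_2$ error $O(N^{-1/2})$, uniformly in $q$. Fix $N$ so that the resulting error in $\mathcal P_u\Psi_k$ is at most $\epsilon$.

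Brownian increments are invariant in law under conjugation. The scheme can therefore be written

$$U_{j+1}=\exp\{(u/N)b(U_j)\}\,R_jU_j,$$

where the $R_j$ are independent rotations, invariant in law under conjugation and independent of $(Y,U_0)$.

By (12), $b(V)$ depends only on the $S_k$ and the $VW_kV'$. On $\Omega$, it is a uniform operator-norm limit of polynomials in these matrices: use the Weierstrass theorem for $\chi$ and the power series for $g_k$. Induction on $j$ now shows that $\Psi_k(U_N)$ is within $\epsilon$ of $Y_kQ(S,\mathcal F)$, where

$$\mathcal F=\{U_0W_lU_0',\,R_j,\,R_j':\ l\le s,\ j<N\}.$$

Here $Q$ is a nonrandom polynomial whose degree and coefficients are bounded in $q$.

*Step 4: averaging out $\mathcal F$.* The law of $\mathcal F$ is unchanged when all its members are conjugated by one independent uniform $V\in SO(q)$. Two norm-bounded deterministic families with convergent moments become asymptotically free when one is conjugated by a uniform orthogonal matrix (Collins and Śniady 2006). The same holds for $SO(q)$, since the two uniform matrices can be coupled to differ by rank at most one.

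Suppose that $\mathcal F$ is free from an algebra containing the $S_k$. The conditional expectation of $Q(S,\mathcal F)$ onto that algebra is then a polynomial $Q^\flat(S)$. Its coefficients are universal polynomials in the coefficients of $Q$ and in the normalized traces of words in $S$ and of words in $\mathcal F$.

Now fix bounded matrices $S$ and $\mathcal F$, and put $D=\mathrm E_VQ(S,V\mathcal FV')-Q^\flat(S)$. Apply asymptotic freeness to $V\mathcal FV'$ and $\{S_k,D,D'\}$, along any subsequence on which the moments converge. It gives

$$\|D\|_2^2=\mathrm E_V\tau\{D'Q(S,V\mathcal FV')\}-\tau\{D'Q^\flat(S)\}\to0.$$

The convergence is thus uniform over bounded $S$ and $\mathcal F$.

Average over $\mathcal F$ and replace each $\tau(S_w)$ by its mean. This yields a nonrandom polynomial $Q_k$, with degree and coefficients bounded in $q$, such that

$$\|\delta_k-Y_kQ_k(S)\|_2\le3\epsilon+o_P(1).$$

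The left side has bounded fourth moments, so its mean square is at most $9\epsilon^2+o(1)$. The bounds on $Q_k$ do not depend on the sequence of means. Inequality (5) completes the proof. □

## 3 Adaptive estimators

This section chooses the coefficients in (6) from the data.

### 3.1 Estimated risk and adaptation

Let $\hat M_{\rm ls}=XX^+Y$. Take $\hat\sigma^2=\sigma^2$ if the variance is known. Otherwise assume $n>p$, and take $\hat\sigma^2=|Y-\hat M_{\rm ls}|^2/\{q(n-p)\}$. The unbiased risk estimate of Stein (1981) for candidate (6) is

$$\hat r(\theta)=(pq)^{-1}\Big\{|\hat M(\theta)-\hat M_{\rm ls}|^2+2\hat\sigma^2\sum_{k,w}\theta_{kw}D_{kw}\Big\}-\hat\sigma^2.$$

Here $D_{kw}$ is the divergence of $Y_k\mapsto Y_kS_w$. Differentiating one factor at a time gives

$$D_{kw}=t_k\operatorname{tr}S_w+\sum_{w=ukv}\{\operatorname{tr}(S_uS_k)\operatorname{tr}S_v+\operatorname{tr}(S_u'S_kS_v)\},$$

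where the sum runs over the occurrences of $k$ in $w$.

The *adaptive polynomial estimator* is $\hat M_{\rm pol}=\hat M(\hat\theta)$, where $\hat\theta$ is the minimizer of $\hat r$ over $\mathcal T_d$ with least Euclidean norm. It is equivariant and is computed by convex quadratic programming.

**Theorem 2** *Assume (2), and let $d\to\infty$ with $d=o(\log q)$. For every fixed $\kappa$,*

$$\sup_{M\in\Theta(\kappa)}\mathrm E\sup_{\theta\in\mathcal T_d}|\hat r(\theta)-L(\hat M(\theta),M)|\to0.\tag{15}$$

*If also $\sum_k\kappa_k^2\le c_0$, then (4) holds. In that case $\hat M_{\rm pol}$ comes within $o(1)$ of the minimax risk over every $\mathcal G$-invariant subset of $\Theta(\kappa)$, and of the Bayes risk for every $\mathcal G$-invariant prior on $\Theta(\kappa)$.*

*Proof* In this proof, $C$ may depend on $s,\gamma,\kappa,\sigma^2$. Put $e=\hat M_{\rm ls}-M$ and $f=\hat M(\theta)-\hat M_{\rm ls}$. Then

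$$pq(\hat r-L)=2(\sigma^2\operatorname{div}f-\langle f,e\rangle)+(pq\sigma^2-|e|^2)+(\hat\sigma^2-\sigma^2)(2\operatorname{div}f+pq).$$

The field $f$ is a combination of at most $s(s+1)^d$ fields $f_{kw}=P_kYS_w$, with coefficients bounded by $d+1$.

Let $\zeta=\max(1,\|S_1\|,\dots,\|S_s\|)$. The Jacobian of $f_{kw}$ has operator norm at most $(2d+1)\zeta^d$, and $\mathrm E\zeta^{2d+1}\le C^d$ for $d\le q$. The second-order Stein identity (Bellec and Zhang 2021) gives

$$\mathrm E(\sigma^2\operatorname{div}f_{kw}-\langle f_{kw},e\rangle)^2=\sigma^2\mathrm E|f_{kw}|^2+\sigma^4\mathrm E\operatorname{tr}\{(\nabla f_{kw})^2\}\le C^dpq.$$

Also $\mathrm E(\hat\sigma^2-\sigma^2)^2\le2\sigma^4/q$. So the left side of (15) is at most $C^dq^{-1/2}$, which tends to zero.

By (15), $R(\hat M_{\rm pol},M)\le\min_{\theta\in\mathcal T_d}R(\hat M(\theta),M)+o(1)$ uniformly. Theorem 1 and (5) now give (4).

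Finally, the risk of any estimator, averaged uniformly over the orbit of $M$, is at least $R^*(M)$. This proves the last two assertions. □

### 3.2 An example in which pooling is necessary

Call an estimator *blockwise* if it remains equivariant when each block has its own right rotation. This class includes both adaptive estimators of Beran (2008) and every rule that shrinks the singular values of each block.

Use the scaling and prior of Sect. 2, with $s=2$, $t_1=t_2=q$, and $q$ even. Let $W_1=W_2$ be $\kappa$ times a projection of rank $q/2$, where $\kappa$ is small. The best blockwise oracle estimates block $k$ by $\delta_k^0=\mathrm E[\tilde M_k\mid Y_k]$.

Put $W^\circ=\tilde W_1-(\kappa/2)I$. Given $U$ and the first block, $S_2$ has mean $I+\tilde W_1$. The residual $\tilde M_1-\delta_1^0$ is uncorrelated with $Y_1$. Therefore

$$\mathrm E\,\tau\{(\tilde M_1-\delta_1^0)'Y_1S_2\}=\kappa^2/4-\mathrm E\,\tau\{(\delta_1^0)'Y_1\,\mathrm E[W^\circ\mid Y_1]\}.\tag{16}$$

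Apply Lemma 1 to the first block alone. It bounds both $\|\delta_1^0\|_2$ and $\int\|J\|_2\,d\Pi$ by $C\kappa+o_P(1)$. Inequality (14) also holds with $b=0$. Letting $u\to\infty$ there gives $\|\mathrm E[W^\circ\mid Y_1]\|_2\le C\kappa^2+o_P(1)$.

So (16) is at least $\kappa^2/4-C\kappa^3-o(1)$. Adding a suitable multiple of $Y_1S_2$ to $\delta_1^0$ preserves $\mathcal G$-equivariance and lowers the risk by a positive multiple of $\kappa^4$. For every sufficiently small $\kappa>0$, the risks of all blockwise estimators thus stay bounded away from $R^*(M)$.

## 4 Asymptotic theory for Gaussian signals

Fix $a_1,\dots,a_s\in(0,1)$. Let all entries of the blocks $M_k$ be independent, those of $M_k$ being $N(0,\sigma^2a_k/(1-a_k))$. Define

$$\hat M_a=\sum_ka_kP_kY,\qquad\Gamma(a)=\mathrm E[R(\hat M_a,M)-R^*(M)],\qquad\lambda(a)=\sum_ka_k^2.$$

Since $\hat M_a$ is Bayes, $\Gamma(a)$ is the least average excess risk over the oracle that any estimator can have.

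**Theorem 3** *(a) If $\lambda(a)<1$, then for all $s$, $q$, and $t_1,\dots,t_s$,*

$$0\le\Gamma(a)\le\frac{27\,\sigma^2}{pq\,\{1-\lambda(a)\}^2}.$$

*(b) If $\lambda(a)>1$ and (2) holds, then $\liminf_{q\to\infty}\Gamma(a)>0$.*

### 4.1 Reduction to information

Let $Z=(Z_k)$ have independent standard normal entries. Let $g=(O_1,\dots,O_s,U)$ be independent and uniform on $\mathcal G$, and put $\tilde Z=gZ$. After rescaling each block, we may take the signal to be $\tilde Z$ and the data to be

$$Y_k=\sqrt{a_k}\,\tilde Z_k+\sqrt{1-a_k}\,E_k,$$

with standard normal $E_k$. The oracle is the posterior mean given $(Z,Y)$.

Let $\mathcal L$ be the conditional density of $Y$ given $Z$, relative to the standard normal law. Put $\mathcal D(a)=\mathrm E\log\mathcal L$ and $\mathcal I(a)=\mathrm E|\nabla_Y\log\mathcal L|^2$. With $\xi_k=\tilde Z_k-\sqrt{a_k}\,Y_k$, differentiation gives

$$\mathcal I(a)=\sum_k\frac{a_k}{(1-a_k)^2}\,\mathrm E\big|\mathrm E[\xi_k\mid Z,Y]\big|^2.\tag{17}$$

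By Pythagoras, $pq\,\Gamma(a)/\sigma^2$ is the same sum with weights $a_k/(1-a_k)$. Hence

$$\min_k(1-a_k)\,\mathcal I(a)\le pq\,\Gamma(a)/\sigma^2\le\mathcal I(a).\tag{18}$$

Replacing $a$ by $e^{-2u}a$ runs the Ornstein–Uhlenbeck process on $Y$ for time $u$. Along this process, $d\mathcal D/du=-\mathcal I$ and $e^{2u}\mathcal I$ is nonincreasing. The logarithmic Sobolev inequality states that $2\mathcal D\le\mathcal I$. See Bakry et al. (2014, Chap. 5) for these facts. Together they give, for $0<r<1$,

$$\frac{1-r}r\,\mathcal I(ra)\le2\mathcal D(a)\le\mathcal I(a).\tag{19}$$

### 4.2 Proof of Theorem 3(a)

We count invariant polynomials. The same count produces the Hagedorn transition of gauge theory (Sundborg 2000; Aharony et al. 2004).

Let $\mathrm E_0$ denote expectation when $Z$ and $Y$ are independent. The function $\mathcal L$ is Mehler's kernel averaged over $\mathcal G$. Averaging replaces the projection onto each Hermite space by the projection onto its invariant subspace. Consequently,

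$$\mathrm E_0\mathcal L^2=\sum_{m_1,\dots,m_s}N(m)\prod_ka_k^{m_k},$$

where $N(m)$ is the dimension of the space of invariant polynomials that are homogeneous of degree $m_k$ in block $k$.

By the first fundamental theorem for the orthogonal group, these are polynomials in the Gram matrices $Z_k'Z_k$. The invariants of symmetric matrices under simultaneous orthogonal conjugation are generated by traces of words (Procesi 1976). They are therefore spanned by products indexed by multisets of cyclic words.

Give the letter $k$ the weight $x_k=a_k^2$, and let $x^w$ be the product of the weights in $w$. Every cyclic word is a power of a unique primitive one. Unique factorization into Lyndon words gives $\prod_{w\text{ primitive}}(1-x^w)^{-1}=(1-\sum_kx_k)^{-1}$. For $\lambda=\lambda(a)<1$, Jensen's inequality now yields

$$\mathcal D(a)\le\log\mathrm E_0\mathcal L^2\le-\sum_{m\ge1}\log\Big(1-\sum_kx_k^m\Big)\le\sum_{j\ge1}\frac{\lambda^j}{j(1-\lambda^j)}\le\frac{\pi^2}6\,\frac\lambda{1-\lambda}.\tag{20}$$

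Apply (19) and (20) to $a/r$ with $r=\lambda^{1/4}$, noting that $\lambda(a/r)=r^2<1$. Since $1-r\ge(1-\lambda)/4$ and $1-r^2\ge(1-\lambda)/2$,

$$\mathcal I(a)\le\frac{2r}{1-r}\cdot\frac{\pi^2}6\cdot\frac{r^2}{1-r^2}\le\frac{27}{(1-\lambda)^2}.$$

Part (a) follows from (18). □

### 4.3 Proof of Theorem 3(b)

We give the oracle a faint hint about $U$ and amplify it by summing over long words. The amplification is of the kind found by Kesten and Stigum (1966). Vanishing side information is a familiar device, used for instance by Deshpande et al. (2017).

*Step 1: the cost of a hint.* Choose $r<1$ so that $b=ra$ has $\lambda:=\lambda(b)>1$. Fix an integer $\ell$ and put $\epsilon=\lambda^{-\ell}$. The hint is

$$V=\sqrt\epsilon\,U+F,$$

where $F$ is independent of everything else and has independent $N(0,1/q)$ entries.

Define $\mathcal D_\epsilon$ and $\mathcal I_\epsilon$ by conditioning on $(Z,V)$ in place of $Z$. Relations (17) and (19) persist. The mutual information between $U$ and $V$ is at most $\epsilon q^2/2$, and $V$ is independent of $(Z,Y)$ given $U$. The chain rule gives $\mathcal D_\epsilon(a)\le\mathcal D(a)+\epsilon q^2/2$. Hence

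$$\mathcal I(a)\ge\frac{1-r}r\,\mathcal I_\epsilon(b)-\lambda^{-\ell}q^2.\tag{21}$$

It suffices to prove that

$$\liminf_{q\to\infty}q^{-2}\mathcal I_\epsilon(b)\ge c\,\ell^{-C},\tag{22}$$

with positive $c$ and $C$ not depending on $\ell$. For large $\ell$, (21) and (18) then give the result.

*Step 2: the amplified hint.* Work in the model with parameter $b$, and divide $Y,Z,\tilde Z,\xi$ by $\sqrt q$. For $w=k_1\cdots k_m$, define

$$H_w(Y)=\prod_i\alpha_{k_i}^{-1/2}\ {:}\,Y_{k_1}'Y_{k_1}\cdots Y_{k_m}'Y_{k_m}\,{:}\,,$$

where the colons denote the Wick product of each monomial in each entry. Wick products commute with orthogonal transformations, so $H_w(\tilde Z)=UH_w(Z)U'$. With $b^w=\prod_ib_{k_i}$, put

$$\hat U=\sum_{|w|=\ell}b^wH_w(Y)\,V\,H_w(Z)',\qquad v=Y_1\hat UH_1(Z)\hat U'.$$

The matrix $v$ is a function of $(Z,Y,V)$. It equals $Y_1TH_1(\tilde Z)T'$, where

$$T=\hat UU'=\sum_{|w|=\ell}b^wH_w(Y)\,(\sqrt\epsilon\,I+\tilde F)\,H_w(\tilde Z)'.\tag{23}$$

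Here $\tilde F=FU'$ has the law of $F$ and is independent of $(\tilde Z,Y)$. By (17) and the Cauchy–Schwarz inequality,

$$q^{-2}\mathcal I_\epsilon(b)\ge b_1\,\{\mathrm E\,\tau(\xi_1'v)\}^2\big/\,\mathrm E\|v\|_2^2.\tag{24}$$

The expectation of a product of Wick monomials is the sum, over pairings of their factors with no pair inside one monomial, of the products of covariances (Janson 1997, Chap. 3). All covariances among entries of $Y,\tilde Z,\tilde F,\xi_1$ are nonnegative. So any one pairing gives a lower bound for $\mathrm E\,\tau(\xi_1'v)$.

In each of $T$ and $T'$, take the term $\sqrt\epsilon\,I$ and pair $H_w(Y)$ with $H_w(\tilde Z)$ from the middle outward. Summing over $w$ gives $\sqrt\epsilon\,\lambda^\ell$ for each copy. Pair $Y_1$ with the first factor of $H_1(\tilde Z)$, and $\xi_1'$ with the second. The result is

$$\mathrm E\,\tau(\xi_1'v)\ge(1-b_1)\sqrt{b_1\alpha_1}\ \epsilon\lambda^{2\ell}\ge c\lambda^\ell.\tag{25}$$

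*Step 3: a moment bound.* We claim that

$$\limsup_{q\to\infty}\mathrm E\,\tau\{(TT')^4\}\le C\ell^C\lambda^{4\ell}.\tag{26}$$

The count below is of the kind behind Haagerup-type inequalities for free Wick products (Bożejko 1999).

Expand the eight copies of (23), choosing $\sqrt\epsilon\,I$ or $\tilde F$ in each. The Gaussian factors lie around a circle in at most 24 *segments*, each a Wick product or a single $\tilde F$. No pair lies inside a segment.

A pairing with $m$ pairs identifies matrix indices. The resulting index classes and the pairs form a connected graph, so there are at most $m+1$ classes. The normalization is $q^{-m-1}$. Hence only pairings whose graph is a tree contribute in the limit, and these are noncrossing.

In a noncrossing pairing, the factors of one segment that are paired into a given other segment are consecutive. The pairing is determined by the numbers of pairs joining each two segments. There are thus at most $C\ell^C$ contributing pairings. Fix one of them.

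Consider first the powers of the $\alpha_k$. Each occurrence of a letter, $Y_k'Y_k$ or $\tilde Z_k'\tilde Z_k$, has one inner row index. A class containing $j$ such indices contributes $\alpha_k^{1-j/2}$, and $j\ge2$. If both factors of an occurrence are paired into the same segment, their partners are adjacent and $j=2$. At most $24^2$ occurrences are of any other kind. The total contribution of the $\alpha_k$ is therefore bounded independently of $\ell$.

It remains to sum over the eight words. They have $8\ell$ letter positions, each occurring once in a $Y$ segment and once in a $\tilde Z$ segment. Link two positions when a pair joins their factors. Linked positions must carry the same letter, and all correlations are at most one.

- A connected set of $j\ge2$ positions contributes at most $\sum_kb_k^j\le\lambda^{j/2}$.
- An isolated position has its two $Y$ factors paired with its two $\tilde Z$ factors. It contributes $\sum_kb_k^2=\lambda$.

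A copy of $T$ with middle term $\tilde F$ has no isolated position, because the pairs of such a position would cross the pair containing $\tilde F$. That copy contributes at most $\lambda^{\ell/2}$. A copy with middle term $\sqrt\epsilon\,I$ contributes at most $\sqrt\epsilon\,\lambda^\ell=\lambda^{\ell/2}$. Multiplying over the eight copies proves (26).

Finally, Hölder's inequality gives

$$\mathrm E\|v\|_2^2\le\big[\mathrm E\|Y_1\|^4\|H_1(\tilde Z)\|^4\big]^{1/2}\big[\mathrm E\,\tau\{(TT')^4\}\big]^{1/2}.$$

The first factor is bounded, so the upper limit of the right side is at most $C\ell^C\lambda^{2\ell}$. With (24) and (25), this proves (22). □

## 5 The critical signal-to-noise ratio

Define the minimax regret

$$\mathcal R_q(\kappa)=\inf_{\hat M}\sup_{M\in\Theta(\kappa)}[R(\hat M,M)-R^*(M)].$$

The infimum is over all estimators, including those that know $\sigma^2$ and $\kappa$. The regret is nonnegative because $R^*(0)=0$. Put $\omega=(1+\sqrt\gamma)^2$.

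**Theorem 4** *Assume (2). Then*

$$\mathcal R_q(\kappa)\to0\ \text{ if }\ \sum_k\kappa_k^2\le c_0,\qquad\liminf_q\mathcal R_q(\kappa)>0\ \text{ if }\ \sum_k\Big(\frac{\kappa_k}{\omega+\kappa_k}\Big)^2>1.$$

*In particular, let $s\ge2$, and let $\kappa_{\rm crit}$ be the supremum of the common values $\kappa_1=\dots=\kappa_s$ for which $\mathcal R_q(\kappa)\to0$. Then*

$$\frac{\sqrt{c_0}}{\sqrt s}\le\kappa_{\rm crit}\le\frac\omega{\sqrt s-1}.\tag{27}$$

*Proof* The first assertion follows from Theorem 2.

For the second, choose $0<a_k<\kappa_k/(\omega+\kappa_k)$ with $\lambda(a)>1$, and draw $M$ from the prior of Sect. 4. A standard normal $t_k\times q$ matrix has squared operator norm at most $(\omega+o(1))q$ with probability tending to one. Hence $\mathrm P\{M\in\Theta(\kappa)\}\to1$.

Projecting an estimator onto the convex set $\Theta(\kappa)$ does not increase its risk on that set. After projection, its loss is at most a constant times $1+|M|^2/(pq)$, which is uniformly integrable under the prior. The complement of $\Theta(\kappa)$ therefore contributes at most $o(1)$ to the average excess risk. It follows that $\mathcal R_q(\kappa)\ge\Gamma(a)-o(1)$, and Theorem 3(b) applies.

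Solving the two conditions for a common value of the $\kappa_k$ gives (27). □

Two questions remain open. Inequality (27) determines the order of $\kappa_{\rm crit}$ in $s$ but not its exact value, and Theorem 3 does not cover the boundary $\sum_ka_k^2=1$.
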